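# Partial and Full Uniqueness of Boolean Matrix Decompositions: A Counterexample and Short Proofs of Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main uniqueness theorem of Miron, Diop, Larue, Robin and Brie states that a Boolean decomposition with the minimum number $K$ of terms is unique if and only if each term is determined by the others. This theorem cannot be proved as stated, because it is false for every $K\ge3$. We give short proofs of what can be retained: the criterion for partial uniqueness, with a corrected quantifier, and a necessary and sufficient condition for full uniqueness, with an added clause on competing decompositions. The original equivalence is proved for $K\le2$, for $K=3$ outside an explicit list of exceptions, and for every $K$ when one factor contains a $K\times K$ identity matrix and the other a $K\times K$ unit triangular matrix, up to permutations. Unless $\mathrm P=\mathrm{NP}$, no condition testable in polynomial time characterizes full uniqueness in general.

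*Keywords:* Boolean factorization, Boolean rank, uniqueness, rectangle cover

## 1. Introduction

A Boolean decomposition writes a binary matrix as the logical OR of binary rank-1 terms. In source separation these terms are read as the sources, so one needs to know whether the matrix determines them.

Miron et al. [1] distinguish *full uniqueness*, in which all terms are determined up to order, from *partial uniqueness*, in which one term is determined once the others are fixed. They give a support criterion for partial uniqueness [1, Theorem 3.2]. Their main theorem [1, Theorem 3.3] asserts that, when the number of terms equals the Boolean rank,

$$\text{full uniqueness}\iff\text{partial uniqueness of every term}.\tag{1}$$

DeSantis et al. [2] characterize the uniqueness of one factor given the other. They also prove full uniqueness when a matrix of Boolean rank $K$ contains a $K\times K$ permutation submatrix. Lin and Xu [3] characterize the identifiability of one factor in a statistical model where every class of latent vectors has positive probability, and test their condition with a satisfiability solver.

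**Contributions:** The implication "$\Leftarrow$" in (1) is false, so we prove corrected statements in its place. The proofs in [1] split the terms into blocks and manipulate Boolean sums. Ours use one observation: a term can be replaced by exactly those all-ones rectangles that contain the entries it alone covers. No result of [1] is used. The only external result needed is the NP-completeness of graph 3-colourability, in Section 4.

The counterexamples are familiar matrices. The two factorizations of the $4\times4$ case appear in [2, Example 5]. The rank of the $3\times3$ case, and the uniqueness of one of its factors given the other, appear in [2, Examples 1 and 7]. We know of no earlier mention of the conflict with (1). Corollary 3.1 adapts the standard argument by isolated ones (see [2, Section 3]), and our anchors extend the idea of a simplicial one, which is an entry lying in a single maximal rectangle (see [4]).

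Section 2 introduces rectangle covers and the smallest counterexample. Section 3 proves the uniqueness results, Section 4 proves the hardness result, and Section 5 concludes.

**Notation:** Bold capitals are matrices and bold lower-case letters are vectors. The set of positions of the ones is written $\operatorname{supp}\{\cdot\}$, the entrywise OR is $\vee$, and symmetric difference is $\triangle$.

## 2. Boolean Decompositions (Rectangle Covers)

Let $\boldsymbol X\ne\boldsymbol 0$ be a binary matrix and put $E=\operatorname{supp}\{\boldsymbol X\}$. Consider a decomposition

$$\boldsymbol X=\bigvee_{k=1}^K\boldsymbol w_k\boldsymbol h_k^{\mathsf T}\tag{2}$$

with binary vectors $\boldsymbol w_k,\boldsymbol h_k$. Throughout, $K$ is the *Boolean rank* of $\boldsymbol X$, that is, the least possible number of terms.

A *rectangle* is a nonempty product set $A\times B$ **contained in $E$**. A *cover* is a list of rectangles with union $E$. We identify (2) with the cover

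$$R_k=A_k\times B_k,\qquad A_k=\operatorname{supp}\{\boldsymbol w_k\},\quad B_k=\operatorname{supp}\{\boldsymbol h_k\}.$$

Put

$$E_i=\bigcup_{k\ne i}R_k,\qquad P_i=E\setminus E_i .$$

The elements of $P_i$ are the *private entries* of $R_i$. There is at least one, since $K$ is minimal. A *private row* of $R_i$ is an element of $A_i$ that lies in no other $A_k$. *Private columns* are defined in the same way.

The following example already contradicts (1):

$$\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}
=\begin{pmatrix}1&1&0\\0&0&0\\0&0&0\end{pmatrix}\vee\begin{pmatrix}0&0&0\\0&1&1\\0&0&0\end{pmatrix}\vee\begin{pmatrix}0&0&0\\0&0&0\\1&0&1\end{pmatrix}.$$

Any two of these terms determine the third. Yet splitting the matrix into its columns gives a different decomposition with three terms. Theorem 3.2 supplies the details.

## 3. Uniqueness of the Boolean decomposition

The two definitions are those of [1], expressed with rectangles.

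**Definition 3.1** (Full uniqueness)**.** *The decomposition (2) is* fully unique *if every cover by $K$ rectangles is a reordering of $R_1,\dots,R_K$.*

**Definition 3.2** (Partial uniqueness)**.** *The term $R_i$ is* partially unique *if it is the only rectangle $S$ with $E_i\cup S=E$.*

For a rectangle $S$, the equation $E_i\cup S=E$ says that $P_i\subseteq S$. Hence

$$R_i\text{ is partially unique}\iff R_i\text{ is the only rectangle containing }P_i.\tag{3}$$

**Theorem 3.1** (Partial uniqueness: a necessary and sufficient condition)**.** *The following are equivalent.*

* **(a)** *$R_i$ is partially unique.*
* **(b)** *No row $r$ satisfies $\{r\}\times B_i\subseteq E_i$, and no column $c$ satisfies $A_i\times\{c\}\subseteq E_i$.*
* **(c)** *For every nonempty $\Omega\subseteq\{1,\dots,K\}\setminus\{i\}$,*

$$B_i\subseteq\bigcup_{k\in\Omega}B_k\ \Rightarrow\ \bigcap_{k\in\Omega}A_k=\emptyset,
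\qquad
A_i\subseteq\bigcup_{k\in\Omega}A_k\ \Rightarrow\ \bigcap_{k\in\Omega}B_k=\emptyset .$$

*Proof.* (a)⇒(b). If $\{r\}\times B_i\subseteq E_i$, then $(A_i\triangle\{r\})\times B_i$ is a second rectangle containing $P_i$, contrary to (3). Columns are symmetric.

(b)⇒(a). Let $A\times B$ be a rectangle containing $P_i$. By (b), every row and every column of $R_i$ meets $P_i$, so $A\supseteq A_i$ and $B\supseteq B_i$. A row $r\in A\setminus A_i$ would give $\{r\}\times B_i\subseteq E\setminus R_i\subseteq E_i$. Thus $A=A_i$, and likewise $B=B_i$.

(b)⇔(c). The inclusion $\{r\}\times B_i\subseteq E_i$ says exactly that $B_i$ is covered by some sets $B_k$, $k\neq i$, all of which have $r\in A_k$. Columns are symmetric. □

Taking $|\Omega|=1$ gives the necessary condition [1, Theorem 3.1]:

$$R_i\text{ partially unique}\ \Longrightarrow\ A_i\not\subseteq A_j\text{ and }B_i\not\subseteq B_j\text{ for all }j\ne i.\tag{4}$$

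In [1, Theorem 3.2], each implication in (c) is tested only on "the smallest" covering set $\Omega$. Intersections shrink as $\Omega$ grows, so Theorem 3.1 proves that statement when the phrase is read as "every inclusion-minimal" covering set.

The reading "of least cardinality" is false. Consider $R_1,\dots,R_5$ equal to

$$\{1\}\times\{1,2,3\},\quad\{2,6\}\times\{1,4\},\quad\{3\}\times\{2,3,5\},\quad\{4,6\}\times\{2,6\},\quad\{5,6\}\times\{3,7\}.$$

Their union has Boolean rank 5, since no rectangle contains two of $(1,1),(2,4),(3,5),(4,6),(5,7)$. No set $\Omega$ covers $A_1$. The only set of least cardinality covering $B_1$ is $\{2,3\}$, and $A_2\cap A_3=\emptyset$. Nevertheless, row 6 can be added to $R_1$.

The failure of (1) is independent of this question of wording.

**Theorem 3.2** (Full uniqueness: a counterexample)**.** *For $K\ge3$, let $\boldsymbol C_K$ be the $K\times K$ matrix with ones exactly at $(i,i)$ and $(i,i+1)$, with indices modulo $K$. It has Boolean rank $K$. In its decomposition into rows every term is partially unique, but the decomposition is not fully unique.*

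*Proof.* Each row and each column has two ones, and two rows have at most one common column with a one. So every rectangle has at most two entries. There are $2K$ ones, so the rank is $K$. In the decomposition into rows, $P_i=R_i$ has two entries, and therefore no other rectangle contains it. The columns form a different cover by $K$ rectangles. □

The proof in [1] asserts that every decomposition with $K$ terms has a term containing the part of $R_i$ left uncovered by the other $R_k$. For $\boldsymbol C_K$, that part consists of both ones of a row, and no column contains it. The next theorem gives a condition under which the step is valid.

**Definition 3.3** (Anchor)**.** *A set $Q\subseteq P_i$ is an* anchor *of $R_i$ if every rectangle containing $Q$ is contained in $R_i$.*

If $R_i$ is partially unique, then $P_i$ is an anchor, by (3). If $R_i$ has a private row $r$ and a private column $c$, then $\{(r,c)\}$ is an anchor, because column $c$ of $\boldsymbol X$ has support $A_i$ and row $r$ has support $B_i$.

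**Theorem 3.3** (Full uniqueness: a necessary and sufficient condition)**.** *The decomposition (2) is fully unique if and only if both of the following hold.*

* **(i)** *Every term is partially unique.*
* **(ii)** *The terms have anchors $Q_1,\dots,Q_K$ such that every cover by $K$ rectangles can be numbered $S_1,\dots,S_K$ with $S_i\cap Q_j=\emptyset$ whenever $i<j$.*

*Proof. Necessity.* Replacing one term by a different rectangle would give a second cover, so (i) holds. For (ii), take $Q_i=P_i$ and $S_i=R_i$.

*Sufficiency.* We show $S_j\subseteq R_j$ by descending induction on $j$. The rectangles $S_i$ with $i<j$ miss $Q_j$ by (ii). Those with $i>j$ miss it because $S_i\subseteq R_i$ and $Q_j\subseteq P_j$. So $Q_j\subseteq S_j$, which gives $S_j\subseteq R_j$.

Now every $S_i$ with $i\ne j$ misses $P_j$. Hence $P_j\subseteq S_j$, and $S_j=R_j$ by (3). □

Condition (ii) refers to all competing covers, so it is not an efficient test in general. It can, however, be certified by $K$ suitable entries.

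**Corollary 3.1** (Full uniqueness: a sufficient condition)**.** *Suppose that every term is partially unique. Suppose also that the terms have anchors $Q_i$, with entries $p_i\in Q_i$, such that no rectangle containing $p_i$ meets $Q_j$ for any $j>i$. Then (2) is fully unique.*

*Proof.* No rectangle contains two of the $p_i$. A cover by $K$ rectangles can therefore be numbered so that $p_i\in S_i$, and this numbering satisfies (ii). □

**Corollary 3.2** (Full uniqueness: private rows)**.** *Suppose that every term has a private row.*

* **(a)** *If the terms can be ordered so that $B_i\not\subseteq\bigcup_{j>i}B_j$ for all $i$, then the equivalence (1) holds.*
* **(b)** *If every term also has a private column, then (2) is fully unique.*

*Proof.* (a) Only "$\Leftarrow$" needs proof, so let every term be partially unique. Let $r_i$ be a private row of $R_i$, and put $Q_i=\{r_i\}\times B_i\subseteq P_i$. A rectangle containing $Q_i$ has column set exactly $B_i$, and its rows lie in $A_i$ by Theorem 3.1(b). So $Q_i$ is an anchor.

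Choose $c_i\in B_i\setminus\bigcup_{j>i}B_j$ and put $p_i=(r_i,c_i)$. For $j>i$, the entry of $\boldsymbol X$ at $(r_j,c_i)$ is zero, so no rectangle containing $p_i$ meets $Q_j$. Corollary 3.1 applies.

(b) The condition in (a) holds for any order, and Theorem 3.1(c) holds vacuously for every term. □

Part (b) is [1, Corollary 3.1], where the second union should run over the supports of the $\boldsymbol h_k$. It was deduced there from (1), and it remains true. It is also the permutation-submatrix result of [2].

For $K\le3$ the exceptions to (1) can be listed. Call $\boldsymbol X$ *exceptional* if deleting zero rows and columns and merging identical ones leaves, up to permutations and transposition,

$$\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1&1&0&1\\0&1&1&1\\1&0&1&1\end{pmatrix}.$$

**Corollary 3.3** (Full uniqueness: rank at most three)**.** *For $K\le2$, the equivalence (1) holds. For $K=3$, the decomposition is fully unique if and only if every term is partially unique and $\boldsymbol X$ is not exceptional.*

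*Proof. Necessity.* Partial uniqueness is necessary by Theorem 3.3. Each displayed matrix is covered by its three rows. It is also covered by its first three columns, each extended to a $2\times2$ rectangle when the fourth column is present. These two distinct covers persist when repeated and zero rows and columns are restored.

*Sufficiency.* Let every term be partially unique. If $K\le2$, then (4) gives every term a private row and a private column, and Corollary 3.2(b) applies.

Let $K=3$ and $\{i,j,k\}=\{1,2,3\}$. If $R_i$ has no private row, then $A_i$ meets both $A_j$ and $A_k$, by (4). Theorem 3.1(c), applied to $R_k$ and to $R_j$, then shows that both have private columns. The same holds with rows and columns exchanged. Up to transposition there are three cases.

1. *Some term lacks a private row and some term lacks a private column.* These must be the same term, say $R_3$. For $i=1,2$, the term $R_i$ then has a private row $r_i$ and a private column $c_i$. Every rectangle containing $(r_i,c_i)$ lies in $R_i$, so it misses the private entries of the other terms. Corollary 3.1 applies with the anchors $\{(r_1,c_1)\}$, $\{(r_2,c_2)\}$ and $P_3$.

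2. *Every term has a private row, and some term, say $R_1$, has a private column.* Since $B_2\not\subseteq B_3$ by (4), Corollary 3.2(a) applies.

3. *Every term has a private row, and none has a private column.* The sets $A_i$ are pairwise disjoint by Theorem 3.1(c). Each nonzero column belongs to at least two of the $B_i$. By (4), each pair of these sets shares a column outside the third. Thus $\boldsymbol X$ is exceptional, which was excluded. □

## 4. Complexity of deciding full uniqueness

Theorem 3.1(b) tests partial uniqueness in polynomial time. We now show that, unless $\mathrm P=\mathrm{NP}$, no further polynomial-time test can repair (1) for all matrices.

The reduction combines two known ideas. The first is to encode a graph by a rectangle cover using auxiliary $2\times2$ blocks. It goes back to Orlin [5]; see also "stretching" in [4] and the nonnegative analogue in [6]. The second is the argument of Greenwell and Lovász [7] on uniquely colourable graph products, which is reproduced in the last step below.

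**Theorem 4.1** (Full uniqueness: hardness)**.** *Deciding whether a given Boolean decomposition is fully unique is coNP-hard. This holds even for inputs in which the number of terms equals the Boolean rank and every term is partially unique.*

*Proof.* Deciding whether a graph $G$ is 3-colourable is NP-complete [8]. We may assume that $G$ is connected and contains a triangle. Indeed, adding a triangle and joining it by one edge to each component does not affect 3-colourability.

*Construction.* Let $\Gamma$ be the graph on $V=V(G)\times\{1,2,3\}$ in which $(x,a)$ and $(y,b)$ are adjacent when $xy$ is an edge of $G$ and $a\ne b$. Put $V_a=V(G)\times\{a\}$. Let $D$ be the set of ordered pairs of distinct nonadjacent vertices of $\Gamma$. Index the rows and columns of $\boldsymbol X$ by the disjoint union of $V$ and $D$, and let $E$ be the union of the $K=|D|+3$ sets

$$R_a=V_a\times V_a\quad(a=1,2,3),\qquad R_e=\{u,e\}\times\{v,e\}\quad(e=(u,v)\in D).$$

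This takes polynomial time. For $u,v\in V$, we have $(u,v)\in E$ exactly when $u$ and $v$ are equal or nonadjacent.

*The rank is $K$.* Row $e$ and column $e$ are private to $R_e$. So every cover has a rectangle $S_e$ with $(e,e)\in S_e\subseteq R_e$, and $S_e$ contains no other diagonal entry. Assign to each $u\in V$ one of the remaining rectangles that contains $(u,u)$. This assignment $f$ is a proper colouring of $\Gamma$, because a rectangle containing $(u,u)$ and $(v,v)$ contains $(u,v)$. Since $\Gamma$ contains a triangle, the cover has at least $|D|+3$ rectangles.

*Every term is partially unique.* For $R_e$, Theorem 3.1(c) holds vacuously. For $R_a$, the entries $(u,u)$ with $u\in V_a$ are private, and a rectangle $A\times B$ containing them has $A,B\supseteq V_a$. No vertex of $V\setminus V_a$ lies in $A$ or $B$, since it has a neighbour in $V_a$. No $e\in D$ lies in $A$ or $B$, since row $e$ and column $e$ each have just one 1 indexed by $V$, while $|V_a|\ge3$. Thus

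$$R_a\text{ is the only rectangle containing }\{(u,u):u\in V_a\}.\tag{5}$$

*If $G$ is 3-colourable, the decomposition is not fully unique.* Let $U_1,U_2,U_3$ be the colour classes, which are nonempty because of the triangle. The sets $T_a=U_a\times\{1,2,3\}$ partition $V$ into independent sets of $\Gamma$, and they differ from $V_1,V_2,V_3$. The $R_e$ cover all of $E$ except the entries $(u,u)$ with $u\in V$. Replacing the three $R_a$ by the three $T_a\times T_a$ therefore gives a second cover.

*If $G$ is not 3-colourable, the decomposition is fully unique.* Take a cover by $K$ rectangles. As above, it consists of the $S_e\subseteq R_e$ and three more rectangles $S_1,S_2,S_3$, which give a proper 3-colouring $f$ of $\Gamma$.

Suppose that every triple $\{x\}\times\{1,2,3\}$ has a repeated colour $g(x)$. For each edge $xy$ of $G$ we can choose $a\ne b$ with $f(x,a)=g(x)$ and $f(y,b)=g(y)$, so $g(x)\ne g(y)$. Then $g$ is a proper 3-colouring of $G$, a contradiction.

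Hence some triple has three colours, and after renumbering $f(x,a)=a$ for $a=1,2,3$. If $y$ is a neighbour of $x$, then $(y,a)$ is adjacent to both $(x,b)$ with $b\ne a$, so $f(y,a)=a$. By connectedness, $f=a$ on all of $V_a$, and (5) gives $S_a=R_a$.

Every rectangle of the cover now lies in the corresponding original term. Therefore $P_e\subseteq S_e$, and (3) gives $S_e=R_e$. □

## 5. Conclusions

Partial uniqueness of every term is necessary for full uniqueness, but it is not sufficient in any Boolean rank $K\ge3$. The equivalence claimed in [1] holds for $K\le2$, for non-exceptional matrices of rank 3, and under the hypotheses of Corollary 3.2. The sufficient condition of [1] remains valid, as does its partial uniqueness criterion once all inclusion-minimal covering sets are tested. In general, full uniqueness also requires condition (ii) of Theorem 3.3, which cannot be replaced by a polynomial-time test unless $\mathrm P=\mathrm{NP}$.

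## References

[1] S. Miron, M. Diop, A. Larue, E. Robin, D. Brie, Boolean decomposition of binary matrices using a post-nonlinear mixture approach, Signal Processing 178 (2021) 107809.

[2] D. DeSantis, E. Skau, D. P. Truong, B. Alexandrov, Factorization of binary matrices: rank relations, uniqueness and model selection of Boolean decomposition, ACM Transactions on Knowledge Discovery from Data 16 (6) (2022) 1–24. Numbering follows arXiv:2012.10496.

[3] M. Lin, G. Xu, Characterizing identifiability in Boolean factor models, arXiv:2610.02682 (2026).

[4] R. Á. Kovács, On minimally non-firm binary matrices, arXiv:2206.04089 (2022).

[5] J. Orlin, Contentment in graph theory: covering graphs with cliques, Indagationes Mathematicae (Proceedings) 80 (1977) 406–424.

[6] Y. Shitov, The nonnegative rank of a matrix: hard problems, easy solutions, arXiv:1605.04000 (2016).

[7] D. Greenwell, L. Lovász, Applications of product colouring, Acta Mathematica Academiae Scientiarum Hungaricae 25 (1974) 335–340.

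[8] M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoretical Computer Science 1 (1976) 237–267.
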